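\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\llangle}{\langle\hspace{-2.5pt}\langle}
\newcommand{\rrangle}{\rangle\hspace{-2.5pt}\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Lip}{\operatorname{Lip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Max filtering and the degrees of polynomial invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a compact group $G\leq\operatorname{O}(d)$, max filtering embeds the orbit space $\R^d/G$ without using polynomial invariants.
We show that it cannot escape their degrees: if some max filter bank has distortion $\kappa$, then the ring of invariants is generated in degree at most $(Cd\kappa)^6$, where $C$ is universal.
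Using this, we show that $O(d^4\log(2d\kappa))$ Gaussian templates achieve distortion $O(d\kappa)$ with high probability.
The degree bound comes from a systolic inequality combined with effective base point freeness.
\end{abstract}

\section{Introduction}

Suppose data reside in $\R^d$, but are only meaningful up to the action of a compact group $G\leq\operatorname{O}(d)$.
There are two standard ways to produce features that ignore this ambiguity.
The classical way evaluates generators of the ring of invariant polynomials, and its cost is measured by their degree.
The other way, introduced in~\cite{CIMP}, aligns the data with a list of templates, and its cost is measured by how much it distorts the quotient distance
\[
\rho(x,y):=\min_{g\in G}\|x-gy\|.
\]

\begin{definition}
Fix a compact group $G\leq\operatorname{O}(d)$.
\begin{itemize}
\item[(a)]
The \textbf{max filter bank} with \textbf{templates} $\{t_i\}_{i=1}^n$ in $\R^d$ is the map
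\[
\Phi(x):=\{\llangle G\cdot t_i,G\cdot x\rrangle\}_{i=1}^n,
\qquad
\llangle G\cdot t,G\cdot x\rrangle:=\max_{g\in G}\langle t,gx\rangle.
\]
\item[(b)]
The \textbf{distortion} $\kappa(\Psi)\in[1,\infty]$ of a $G$-invariant map $\Psi\colon\R^d\to\R^n$ is the quotient of its optimal upper Lipschitz bound $\Lip(\Psi)$ by its optimal lower Lipschitz bound, both with respect to $\rho$.
The \textbf{optimal max filtering condition number} $\kappa(G)$ is the infimum of $\kappa(\Phi)$ over all max filter banks $\Phi$.
\item[(c)]
The \textbf{Noether number} $\beta(G)$ is the least $b$ such that the $G$-invariant polynomials of degree at most $b$ generate the ring of all $G$-invariant polynomials.
\end{itemize}
\end{definition}

Max filtering was proposed as an alternative to polynomial invariants, and the definitions suggest no relationship between $\kappa(G)$ and $\beta(G)$.
However, Mixon and Packer~\cite{MP} computed $\kappa(G)$ for every finite reflection group, and their answer can be rewritten as follows:

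\begin{proposition}[cf.\ Theorem~6 in~\cite{MP}]
\label{prop.reflection}
Every nontrivial finite reflection group $G$ satisfies
\[
\kappa(G)=\cot\Big(\frac{\pi}{2\beta(G)}\Big).
\]
\end{proposition}

Indeed, for irreducible $G$, they show that $\kappa(G)^2$ is the condition number of the Gram matrix of a fundamental system.
The extreme eigenvalues of this matrix are $1\pm\cos(\pi/h)$, where the Coxeter number $h$ is also the largest degree of a basic invariant~\cite{Coxeter}.
For reducible $G$, both $\kappa$ and $\beta$ are maxima over the components.

In this paper, we show that one half of Proposition~\ref{prop.reflection} survives, up to a polynomial loss, for every compact group:
\[
\beta(G)\leq\big(Cd\,\kappa(G)\big)^6.
\]
Thus, a single well-conditioned max filter bank forces the entire invariant ring to be generated in low degree.
Conversely, every lower bound on degrees from invariant theory becomes an obstruction to max filtering.
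For example, max filtering has exponential distortion for tuples of $3$-tensors.
Mixon and Packer also identified optimal templates for reflection groups.
We show that for every compact group, Gaussian templates are optimal up to a factor of $O(d)$, and the above inequality controls how many of them are needed.
We do not prove a reverse inequality that is polynomial in both $d$ and $\beta(G)$.

Earlier work mostly concerns upper bounds on distortion.
For finite groups, \cite{CIMP,MQ} give bounds that are polynomial in the order and the dimension, and \cite{BT} shows that every injective max filter bank is bilipschitz.
Qaddura~\cite{Qaddura} treats compact groups near orbits of maximal dimension, and Tsoukanis~\cite{Tsoukanis} finds the limiting distortion of Gaussian templates for several reflection groups.
On the algebraic side, general degree bounds such as Noether's and Derksen's~\cite{Derksen} are expressed in terms of the group itself, through its order or its defining equations.
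Since $\kappa(G)$ only depends on the orbits, we need a bound of a different kind, and we obtain one that determines $\beta(G)$ up to a polynomial from distances between orbits.

Section~\ref{sec.background} collects the facts we need from invariant theory.
Section~\ref{sec.main} states our main results and reduces the degree bound to a metric characterization of $\beta(G)$.
We prove this characterization in Section~\ref{sec.metric}, and we analyze Gaussian templates in Section~\ref{sec.gaussian}.
Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

\section{Background on invariant theory}
\label{sec.background}

It is convenient to work over $\CC$.
Let $G\leq\operatorname{U}(d)$ be a compact group with Lie algebra $\mathfrak{g}$ and Zariski closure $G_\CC\leq\operatorname{GL}(d,\CC)$, and put
\[
R:=\CC[z_1,\ldots,z_d]^G=\CC[z_1,\ldots,z_d]^{G_\CC}.
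\]
We assume $R\neq\CC$, and we define $\rho$ and $\beta(G)$ as before.
If $G\leq\operatorname{O}(d)\leq\operatorname{U}(d)$, then $R$ is the complexification of the real invariant ring, and so the two meanings of $\beta(G)$ agree.

The projective variety $X:=\operatorname{Proj}R$ carries a very ample line bundle $\OO(N)$ for every sufficiently divisible $N$.
The \textbf{degree} of an irreducible closed subvariety $Y$ of dimension $k$ is
\[
\deg Y:=N^{-k}\,\big(\OO(N)^k\cdot Y\big).
\]
This is a positive rational number that does not depend on $N$.
It can be much smaller than~$1$, and bounding it from below will be our main task.
To do so, we use the compact set
\[
\Sigma:=\{v\in\CC^d:\|v\|=1,\ \langle\xi v,v\rangle=0\text{ for all }\xi\in\mathfrak{g}\},
\]
which is invariant under both $G$ and the group $S^1$ of unit scalars.

\begin{proposition}[Kempf--Ness~\cite{KN}]
\label{prop.KN}
For each $v\in\Sigma$, the orbit $G_\CC\cdot v$ is Zariski closed and avoids the open unit ball.
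Two points of $\Sigma$ on which all members of $R$ agree lie in the same $G$-orbit.
The natural map $\Sigma\to X$ induces a homeomorphism $\Sigma/(G\times S^1)\to X$.
\end{proposition}

We give $X$ the resulting quotient of the Euclidean distance.
As in projective space, degree controls volume.
The following is a consequence of K\"ahler reduction; see Appendix~\ref{app.volume}.

\begin{lemma}
\label{lem.volume}
Let $Y\subseteq X$ be an irreducible closed subvariety of dimension $k\geq1$.
For all $t,\delta>0$, one may cover $Y$ by countably many sets $S_i\subseteq X$ of diameter at most $t$ such that
\[
\sum_i\operatorname{diam}(S_i)^{2k}\leq4^k\deg Y+\delta.
\]
\end{lemma}

Let $\sigma(G)$ denote the least $s$ such that the homogeneous invariants of degrees $1,\ldots,s$ have no common zero in $X$.
By a theorem of Hilbert, $R$ is integral over the subalgebra that these invariants generate.
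This number nearly determines $\beta(G)$:

\begin{lemma}
\label{lem.sigma}
It holds that $\sigma(G)\leq\beta(G)\leq d\,\sigma(G)$.
\end{lemma}

\begin{proof}
The first inequality is clear.
Let $I\subseteq\CC[z_1,\ldots,z_d]$ be the ideal generated by the homogeneous invariants of degrees $1,\ldots,\sigma(G)$, and let $f$ be a homogeneous invariant of degree $e>d\,\sigma(G)$.
There is an equation $f^r+a_1f^{r-1}+\cdots+a_r=0$ in which $a_i$ is a polynomial in the generators of $I$ that is homogeneous of degree $ie$ in $z$.
Then $a_i\in I^{di}$, meaning $f$ is integral over $I^d$.
By the Brian\c{c}on--Skoda theorem~\cite{BS}, a holomorphic germ at $0\in\CC^d$ that is integral over the $d$th power of an ideal belongs to that ideal.
Comparing terms of degree $e$ gives $f=\sum_jq_jp_j$ with homogeneous polynomials $q_j$ and generators $p_j$ of $I$.
After averaging over $G$, each $q_j$ is invariant, and so $f$ is a polynomial in invariants of smaller degree.
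\end{proof}

\section{Main results and key reductions}
\label{sec.main}

We say $\Psi\colon\R^d\to\R^n$ is a \textbf{convex feature map} if each of its coordinates is convex and $G$-invariant.
Every max filter bank is a convex feature map, and our first main result applies to this larger class:

\begin{theorem}
\label{thm.main}
Suppose $G\leq\operatorname{O}(d)$ is compact.
\begin{itemize}
\item[(a)]
Every convex feature map $\Psi$ satisfies $\beta(G)\leq(Cd\,\kappa(\Psi))^6$.
In particular,
\[
\beta(G)\leq\big(Cd\,\kappa(G)\big)^6.
\]
\item[(b)]
It holds that $\kappa(G)\leq(2\beta(G))^{Cd^2}$.
\end{itemize}
\end{theorem}

The substance is in part~(a), while part~(b) is a crude converse that shows (a) is never vacuous.
We do not expect the exponent $6$ to be optimal, though by Proposition~\ref{prop.reflection}, the dihedral groups prevent it from being less than $1$.
Here is a sample application:

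\begin{corollary}
\label{cor.tensors}
Let $G$ be the image of either $\operatorname{SU}(3m)$ acting on $4$-tuples of cubic forms in $3m$ complex variables, or $\operatorname{SU}(3m)^3$ acting on $9$-tuples of complex $3m\times3m\times3m$ tensors.
Then every convex feature map on the underlying real space has distortion at least $c\,2^{m/3}/m^3$.
\end{corollary}

\begin{proof}
Let $W$ denote the complex representation, whose real dimension is $O(m^3)$.
By Theorems~1.6 and~1.7 in~\cite{DM}, the ring $\CC[W]^G$ requires a generator of degree at least $\frac23(4^m-1)$.
This ring is a graded quotient of the complexified real invariant ring $\CC[W\oplus\overline{W}]^G$, and so $\beta(G)\geq\frac23(4^m-1)$.
Now apply Theorem~\ref{thm.main}(a).
\end{proof}

Our second main result says that Gaussian templates compete with every convex feature map, and that they do so on every pair of orbits at once.
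For a standard Gaussian vector $z$ in $\R^d$, define $w(G)>0$ by
\[
w(G)^2:=\max_{\|u\|=1}\mathbb{E}\max_{g\in G}\langle gz,u\rangle^2.
\]
Then $1\leq w(G)^2\leq d$, and $w(G)^2\leq4\log(2|G|)$ when $G$ is finite.

\begin{theorem}
\label{thm.gaussian}
Suppose $G\leq\operatorname{O}(d)$ is compact, and let $\Phi$ be the max filter bank with
\[
n\geq Cd^4\log\big(2d\,\kappa(G)\big)
\]
independent standard Gaussian templates.
With probability at least $1-e^{-cn}$, every nonconstant Lipschitz convex feature map $\Psi$ satisfies
\[
\frac{\|\Psi(x)-\Psi(y)\|}{\Lip(\Psi)}
\leq160\,w(G)^2\cdot\frac{\|\Phi(x)-\Phi(y)\|}{\Lip(\Phi)}
\qquad\forall x,y\in\R^d.
\]
In particular, $\kappa(\Phi)\leq160\,w(G)^2\,\kappa(G)\leq160\,d\,\kappa(G)$.
\end{theorem}

Some loss is necessary.
For the group of diagonal sign matrices, $\kappa(G)=1$, whereas the distortion of Gaussian templates has order $\sqrt{d}$ as $n\to\infty$; see~\cite{Tsoukanis}.

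To motivate the proof of Theorem~\ref{thm.main}(a), consider an irreducible reflection group.
A Coxeter element has a unit eigenvector $v\in\CC^d$ with eigenvalue $e^{2\pi i/h}$.
Modulo $G$, the circle $\theta\mapsto e^{i\theta}v$ therefore closes up after time $2\pi/h$, and it never gets farther than $\pi/h$ from its starting point.
This single circle explains both sides of Proposition~\ref{prop.reflection}.
Every homogeneous invariant of degree less than $h$, other than the constants, vanishes at $v$, and every convex invariant is nearly constant along the real part of the circle.
For a general group, we forget about closing up and only ask how far such a circle travels.

\begin{definition}
The \textbf{escape radius} of a compact group $G\leq\operatorname{U}(d)$ with $R\neq\CC$ is
\[
\epsilon(G):=\min_{v\in\Sigma}\,\max_{\theta\in\R}\,\rho(v,e^{i\theta}v).
\]
\end{definition}

Our third main result, whose proof occupies Section~\ref{sec.metric}, says that this number determines the Noether number up to a polynomial:

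\begin{theorem}
\label{thm.metric}
Every compact group $G\leq\operatorname{U}(d)$ with a nonconstant invariant polynomial satisfies
\[
\frac{2}{\epsilon(G)}\leq\beta(G)\leq\frac{Cd^6}{\epsilon(G)^3}.
\]
\end{theorem}

We now return to $G\leq\operatorname{O}(d)$ and relate $\epsilon(G)$ to convex feature maps.
Observe that $h_x(z):=\llangle G\cdot z,G\cdot x\rrangle$ is the support function of $\operatorname{conv}(G\cdot x)$.
As such,
\[
\eta(x,y):=\max_{\|z\|=1}|h_x(z)-h_y(z)|
\]
is the Hausdorff distance between $\operatorname{conv}(G\cdot x)$ and $\operatorname{conv}(G\cdot y)$.
Convex feature maps can see no more than this distance:

\begin{lemma}
\label{lem.domination}
Every Lipschitz convex feature map $\Psi$ satisfies
\[
\|\Psi(x)-\Psi(y)\|\leq\sqrt2\,\Lip(\Psi)\,\eta(x,y).
\]
Consequently, $\rho\leq\sqrt2\,\kappa(\Psi)\,\eta$ whenever $\kappa(\Psi)<\infty$.
\end{lemma}

\begin{proof}
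Select $x'\in\operatorname{conv}(G\cdot y)$ and $y'\in\operatorname{conv}(G\cdot x)$ within $\eta(x,y)$ of $x$ and $y$, respectively.
Convexity and invariance give $\Psi_i(x')\leq\Psi_i(y)$ and $\Psi_i(y')\leq\Psi_i(x)$, and so
\[
|\Psi_i(x)-\Psi_i(y)|\leq\max\big\{\Psi_i(x)-\Psi_i(x'),\ \Psi_i(y)-\Psi_i(y')\big\}.
\]
The result follows by squaring and summing over $i$.
\end{proof}

\begin{lemma}
\label{lem.escape}
If $\rho\leq K\eta$, then $\epsilon(G)\geq1/(4K^2)$.
\end{lemma}

\begin{proof}
Put $\epsilon:=\epsilon(G)$, and let $v=x+iy\in\Sigma$ attain the minimum, with $x,y\in\R^d$.
Replacing $v$ by $iv$ if necessary, we may assume $\|y\|\geq1/\sqrt2$.
The equations that define $\Sigma$ say that $y$ is orthogonal to $\mathfrak{g}x$, i.e., $y$ is normal to the compact manifold $G\cdot x$ at $x$.
By the tubular neighborhood theorem, $\rho(x,x+sy)=s\|y\|$ for all sufficiently small $s>0$.

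Fix $t>0$.
Each of the vectors $x\pm ty$ has the form $\sqrt{1+t^2}\operatorname{Re}(e^{i\theta}v)$.
Since $G$ consists of real matrices, $\rho(x,\operatorname{Re}(e^{i\theta}v))\leq\rho(v,e^{i\theta}v)\leq\epsilon$, and so $\rho(x,x\pm ty)\leq\epsilon+t^2/2$.
For each unit vector $z$, the function $x\mapsto h_x(z)$ is convex and $1$-Lipschitz with respect to $\rho$.
Comparing slopes along the line through $x$ in the direction $y$ then gives
\[
\frac{|h_{x+sy}(z)-h_x(z)|}{s}
\leq\max_{\pm}\frac{|h_{x\pm ty}(z)-h_x(z)|}{t}
\leq\frac{\epsilon}{t}+\frac{t}{2}
\qquad(0<s\leq t).
\]
Maximizing over $z$ and taking $s$ small, we get $1/\sqrt2\leq K(\epsilon/t+t/2)$.
The infimum of the right-hand side over $t>0$ is $K\sqrt{2\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(a)]
We may assume $\kappa(\Psi)<\infty$.
Lemmas~\ref{lem.domination} and~\ref{lem.escape} give $\epsilon(G)\geq1/(8\kappa(\Psi)^2)$, and then Theorem~\ref{thm.metric} gives $\beta(G)\leq Cd^6\kappa(\Psi)^6$.
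\end{proof}

\section{Proof of Theorem~\ref{thm.metric}}
\label{sec.metric}

\textbf{Throughout this section, $G\leq\operatorname{U}(d)$ is compact with $R\neq\CC$, and we write $\epsilon:=\epsilon(G)$ and $\sigma:=\sigma(G)$.}
By Lemma~\ref{lem.sigma}, it suffices to prove that $2/\epsilon\leq\sigma\leq Cd^5/\epsilon^3$.
The lower bound comes from the maximum principle.
For the upper bound, we first show that no subvariety of $X$ has very small degree, and then we use this to construct invariants.

\subsection{The lower bound}

Fix $v\in\Sigma$ and $g\in G$, and put $\theta:=\pi/\sigma$.
We will show that $\|gv-e^{i\theta}v\|\geq2/\sigma$.
Write $e^{-i\theta}g=e^{iA}$, where $A$ is self-adjoint with eigenvalues $a_1,\ldots,a_d\in(-\pi,\pi]$.
Then
\[
\|gv-e^{i\theta}v\|=\|e^{iA}v-v\|\geq\tfrac{2}{\pi}\|Av\|\geq\tfrac{2}{\pi}\langle|A|v,v\rangle.
\]
Putting $B:=|A|-\theta I$, it suffices to show that $\langle Bv,v\rangle\geq0$.

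Let $p$ be a homogeneous invariant of degree $k\in\{1,\ldots,\sigma\}$, so that $p(e^{iA}z)=e^{-ik\theta}p(z)$.
In coordinates that diagonalize $A$, every monomial $z^\alpha$ that occurs in $p$ satisfies $\sum_j\alpha_ja_j\equiv-k\theta\bmod2\pi$.
Since $0<k\theta\leq\pi$, this forces $\sum_j\alpha_j|a_j|\geq k\theta$.
It follows that $p(e^{-sB}v)$ remains bounded as $s\to+\infty$.
By integrality, the same holds for $F(s):=f(e^{-sB}v)$ for every $f\in R$.
Then $F$ is a linear combination of exponentials $e^{-\lambda s}$ with $\lambda\geq0$, and so it is bounded on every right half-plane.
For each $s_0>0$, the maximum principle on the half-plane $\operatorname{Re}s\geq-s_0$ gives
\begin{equation}
\label{eq.max principle}
|f(v)|=|F(0)|\leq\max\big\{|f(z)|:\|z\|\leq\|e^{s_0B}v\|\big\}
\qquad\forall f\in R.
\end{equation}

Suppose $\langle Bv,v\rangle<0$.
Then $r:=\|e^{s_0B}v\|<1$ for some $s_0>0$.
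By Proposition~\ref{prop.KN}, there are finitely many polynomials $q_j$ that vanish on $G_\CC\cdot v$ and have no common zero in the open unit ball.
Cartan's Theorem~B provides holomorphic functions $b_j$ on this ball with $\sum_jb_jq_j=1$.
Replacing each $b_j$ by a long Taylor polynomial $\tilde b_j$, the polynomial $1-\sum_j\tilde b_jq_j$ equals $1$ on $G\cdot v$ and has modulus at most $1/2$ on the ball of radius $r$.
Its average over $G$ violates \eqref{eq.max principle}.
Thus, $\langle Bv,v\rangle\geq0$, and so $\epsilon\geq2/\sigma$.

\subsection{A systolic inequality}

The following is the main step in the proof of the upper bound:

\begin{lemma}
\label{lem.systolic}
There exists $\Lambda$ with $\pi/\epsilon\leq\Lambda\leq Cd^3/\epsilon^3$ such that every irreducible closed subvariety $Y\subseteq X$ satisfies $\deg Y\geq\Lambda^{-\dim Y}$.
\end{lemma}

The guiding principle is Gromov's~\cite{Gromov}: a space on which a cup product does not vanish cannot have small volume if the classes involved are trivial at small scales.
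Here, we construct a sparse random set, of codimension $2$ in a probabilistic sense, off of which $\OO(N)$ is topologically trivial.
Put
\[
\ell:=\frac{\sqrt{12d}}{\epsilon},
\]
and note that $\ell\geq1$ since $\epsilon\leq2$.

\begin{lemma}
\label{lem.random set}
There exist $N\in\mathbb{N}$, $t_0>0$, and a random closed set $E\subseteq X$ such that
\begin{itemize}
\item[(a)]
$\OO(N)$ is a line bundle with a nowhere vanishing continuous section over $X\setminus E$, and
\item[(b)]
every fixed set of diameter $t\leq t_0$ meets $E$ with (outer) probability at most $Cd\ell^3t^2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem.systolic}]
Points have degree $1$, so suppose $k:=\dim Y\geq1$.
Draw independent copies $E_1,\ldots,E_k$ of $E$.
We claim that $Y\cap E_1\cap\cdots\cap E_k$ is never empty.
Otherwise, the $k$ relatively open sets $Y\setminus E_j$ cover $Y$, and by Lemma~\ref{lem.random set}(a), the first Chern class of $\OO(N)$ restricts to zero on each of them.
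Its $k$th cup power then vanishes on $Y$.
This is impossible, since this power takes the value $N^k\deg Y>0$ on the fundamental class of $Y$.

Now take a cover $\{S_i\}$ from Lemma~\ref{lem.volume} with diameters at most $t_0$.
Some $S_i$ meets all of $E_1,\ldots,E_k$, and so the union bound and independence give
\[
1\leq\sum_i\big(Cd\ell^3\operatorname{diam}(S_i)^2\big)^k\leq(Cd\ell^3)^k(4^k\deg Y+\delta).
\]
We send $\delta\to0$ and take $\Lambda:=\max\{4Cd\ell^3,\pi/\epsilon\}$.
\end{proof}

To construct $E$, we first convert the escape radius into functions of moderate frequency with no common zero on $\Sigma$.
These act as nonholomorphic substitutes for the invariants we seek.
We start from a bump function that is averaged in the square-mean sense, a device that was used in~\cite{ART} to embed flat tori.

\begin{lemma}
\label{lem.features}
There exist a smooth $G$-invariant $\ell$-Lipschitz map $f\colon\CC^d\to\CC^n$ and positive integers $m_1,\ldots,m_n\leq2\ell$ such that $f_j(e^{i\theta}z)=e^{im_j\theta}f_j(z)$ for all $j$, $\theta$, and $z$, and
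\[
\tfrac15\leq\|f(v)\|^2\leq1\qquad\forall v\in\Sigma.
\]
\end{lemma}

\begin{proof}
Let $b\in L^2(\CC^d)$ be the unit-norm positive multiple of $y\mapsto\max\{\epsilon/2-\|y\|,0\}$.
Integrating in polar coordinates, its derivative in any unit direction has squared norm
\[
\frac{(2d+1)(2d+2)}{d\epsilon^2}\leq\ell^2,
\]
and so $z\mapsto b(\,\cdot-z)$ is $\ell$-Lipschitz.
Define $A\colon\CC^d\to L^2(\CC^d)$ by
\[
A(z)(y):=\Big(\int_Gb(y-gz)^2\,dg\Big)^{1/2},
\]
where $dg$ is the Haar probability measure.
Then $A$ is $G$-invariant with values in the unit sphere, and it is $\ell$-Lipschitz by the triangle inequality in $L^2(G)$.
Also, $A(e^{i\theta}z)=U_\theta A(z)$, where $(U_\theta\phi)(y):=\phi(e^{-i\theta}y)$.
Let $H_m$ be the subspace on which $U_\theta$ acts by $e^{im\theta}$, and let $A_m(z)$ be the component of $A(z)$ in $H_m$.

Fix $v\in\Sigma$, and select $\theta$ such that $\rho(v,e^{i\theta}v)\geq\epsilon$.
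The pointwise product of $A(v)$ and $A(e^{i\theta}v)$ vanishes, and so $\sum_m\|A_m(v)\|^2\cos(m\theta)=0$.
This implies $\|A_0(v)\|^2\leq1/2$.
Meanwhile, the Lipschitz bound gives $\sum_mm^2\|A_m(v)\|^2\leq\ell^2$.
Together, these imply
\[
\sum_{1\leq|m|\leq2\ell}\|A_m(v)\|^2\geq\frac14.
\]
Select an orthonormal basis of each $H_m$ with $1\leq|m|\leq2\ell$.
Since $\Sigma$ is compact, finitely many of these basis vectors $\phi_1,\ldots,\phi_n$ satisfy $\sum_j|\langle A(v),\phi_j\rangle|^2>1/5$ for all $v\in\Sigma$.
Take $f_j:=\langle A(\cdot),\phi_j\rangle$, conjugating if the frequency is negative.
Finally, convolve with a smooth radial probability density of sufficiently small support, which preserves all of the stated properties.
\end{proof}

Wherever $f_j$ is nonzero, a power of its phase trivializes $\OO(N)$.
We select an index $j$ at each point by a race of exponential clocks, as in the rounding scheme of~\cite{BNS}, and we let $E$ be the set where the resulting trivializations cannot be patched together.

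\begin{proof}[Proof of Lemma~\ref{lem.random set}]
Draw independent exponential random variables $e_1,\ldots,e_n$ of mean~$1$, along with an independent uniform angle $\varphi$.
We say $j$ \textbf{leads} at $v\in\Sigma$ if it maximizes $|f_j(v)|^2/e_j$, in which case $f_j(v)\neq0$.
This notion descends to $X$, as do the functions
\[
q_{jk}:=f_j^{\,m_k}\,\overline{f_k}^{\,m_j}\qquad(j<k).
\]
Let $E$ consist of the points at which at least three indices lead, together with the points at which two indices $j<k$ lead and $q_{jk}$ has argument $\varphi$.
This set is closed.

For (a), take $N$ to be divisible by every product $m_jm_k$, and such that $\OO(N)$ is very ample.
Let $F_j$ be the relatively closed subset of $X\setminus E$ where $j$ leads.
On the preimage of $F_j$ in $\Sigma$, define $s_j:=(f_j/|f_j|)^{N/m_j}$.
For $j<k$, the quotient $s_k/s_j$ is an integer power of $q_{jk}/|q_{jk}|$, and the latter omits the value $e^{i\varphi}$ on $F_j\cap F_k$.
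Thus, $s_k/s_j=e^{i\alpha_{jk}}$ for some continuous real function $\alpha_{jk}$ on $F_j\cap F_k$.
No three of the sets $F_j$ meet, and so the Tietze extension theorem gives a continuous real function $\alpha_j$ on $F_j$ whose restriction to $F_j\cap F_k$ equals $\alpha_{jk}$ for each $k>j$ and $0$ for each $k<j$.
The functions $e^{i\alpha_j}s_j$ agree on overlaps.
They combine to a continuous $G$-invariant unimodular function $s$ on the preimage of $X\setminus E$ with $s(e^{i\theta}v)=e^{iN\theta}s(v)$, i.e., to a nowhere vanishing section of $\OO(N)$.

For (b), a set of diameter $t$ lies in the image of $S:=\{z\in\Sigma:\|z-v\|\leq t\}$ for some $v\in\Sigma$.
Put
\[
a_j:=|f_j(v)|,\qquad
\delta_j:=\max_{z\in S}|f_j(z)-f_j(v)|,\qquad
b_j:=a_j+\delta_j,\qquad
\Delta^2:=\sum_j\delta_j^2.
\]
The real Jacobian of $f$ has $2d$ columns, each of norm at most $\ell$.
Since $f$ is smooth and $\Sigma$ is compact, there exists $t_0>0$, independent of $v$, such that $t\leq t_0$ implies
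\begin{equation}
\label{eq.Delta}
\Delta^2\leq3d\ell^2t^2\leq1,
\qquad\text{and hence}\qquad
\sum_jb_j^2\leq4.
\end{equation}
Let $i$ be the almost surely unique leader at $v$, and put $T:=e_i/a_i^2$ and $u:=\delta_i/a_i$.
By standard properties of exponential random variables, $i$ takes the value $j$ with probability $a_j^2/\|f(v)\|^2\leq5a_j^2$, while $T$ is independent of $i$ and exponential with mean at most $5$.
Furthermore, conditioned on $i$ and $T$, the variables $e_j-Ta_j^2$ for $j\neq i$ are independent exponentials of mean $1$.
In particular, $\mathbb{E}u^2\leq5\Delta^2$, and so $\mathbb{P}\{u>1/4\}\leq80\Delta^2$.

Condition on $i$ and $T$, assume $u\leq1/4$, and put $c_j:=\delta_j+ub_j$.
We call $j\neq i$ a \textbf{rival} if $e_j\leq Tb_j^2/(1-u)^2$.
Since $|f_i|\geq(1-u)a_i$ and $|f_j|\leq b_j$ on $S$, every index other than $i$ that leads somewhere in $S$ is a rival.
Indices are rivals independently, and since $(1-u)^{-2}\leq1+4u$, the probability that $j$ is a rival is at most
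\[
T\big((1+4u)b_j^2-a_j^2\big)\leq4Tb_jc_j.
\]
If the image of $S$ meets $E$, then one of the following occurs.

\textit{There are at least two rivals.}
By Cauchy--Schwarz and \eqref{eq.Delta}, this has probability at most $(\sum_j4Tb_jc_j)^2\leq64T^2\sum_jc_j^2$.

\textit{For some rival $j$, the function $q_{ij}$ (or $q_{ji}$) has argument $\varphi$ somewhere in $S$.}
On $S$, the argument of $f_i$ stays within $\pi u$ of its value at $v$.
If $\delta_j<a_j$, then the argument of $f_j$ stays within $\arcsin(\delta_j/a_j)\leq\pi\delta_j/b_j$ of its value at $v$.
Since $m_i,m_j\leq2\ell$, the relevant angles $\varphi$ then have probability at most $2\ell c_j/b_j$.
If $\delta_j\geq a_j$, then this bound is at least $1$, so it holds as well.
(Indices with $b_j=0$ are almost surely not rivals.)
Since $\varphi$ is independent of the clocks, this case has probability at most $8\ell T\sum_jc_j^2$.

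Finally, $\sum_jc_j^2\leq2\Delta^2+8u^2$, and the right-hand side is independent of $T$ with mean at most $42\Delta^2$.
Taking expectations, the total probability is at most $C\ell\Delta^2\leq Cd\ell^3t^2$.
\end{proof}

\subsection{From degrees of subvarieties to invariants}

To finish, we apply the method of Angehrn and Siu~\cite{AS}, in the form due to Koll\'ar.
We refer to~\cite{Kollar} for the terminology of Kawamata log terminal (klt) pairs.

\begin{proposition}[see Theorem~6.4 in~\cite{Kollar}]
\label{prop.kollar}
Let $(M,B)$ be a projective klt pair, let $H$ be an ample $\mathbb{Q}$-Cartier $\mathbb{Q}$-divisor, and let $y\in M$.
Suppose $\gamma\geq1+2+\cdots+\dim M$, and suppose $(H^k\cdot Z)>\gamma^k$ for every irreducible closed subvariety $Z\ni y$ of dimension $k\geq1$.
Then there is an effective $\mathbb{Q}$-Cartier $\mathbb{Q}$-divisor $D$, numerically equivalent to $H$, such that $y$ is an isolated point of the locus where $(M,B+D)$ is not klt.
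\end{proposition}

\begin{proposition}[see Corollary~3 in~\cite{BGLM}]
\label{prop.fano}
Let $M$ be the geometric invariant theory quotient of a projective space by a linear action of a reductive group.
Then there is an effective $\mathbb{Q}$-divisor $B$ such that $(M,B)$ is klt and $-(K_M+B)$ is ample.
\end{proposition}

We apply these to the normal variety $M:=\operatorname{Proj}R[z_0]=\mathbb{P}^d/\!/G_\CC$, where $z_0$ is a new invariant variable of degree $1$.
Here, $\dim M\leq d$, the locus $z_0=0$ is the prime divisor $X$, and $M\setminus X=\operatorname{Spec}R$.
Degrees of subvarieties of $M$ are defined as in Section~\ref{sec.background}.

For an irreducible closed subvariety $Y\subseteq X$, let $m_Y$ be the greatest common divisor of the degrees of the homogeneous invariants that do not vanish identically on $Y$.
These invariants are closed under multiplication, and so two of them satisfy $\deg p_2-\deg p_1=m_Y$.
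Put
\[
u_Y:=z_0^{m_Y}\,p_1/p_2.
\]
This is a rational function on $M$.
For sufficiently divisible $N$, the power $u_Y^{N/m_Y}$ is a local equation for the Cartier divisor $\operatorname{div}(z_0^N)$ on the open set where $p_1p_2\neq0$.
If $v\in\Sigma$ lies over $Y$, then all invariants agree at $v$ and $e^{2\pi i/m_Y}v$, and so these points share a $G$-orbit by Proposition~\ref{prop.KN}.
Then $\rho(v,e^{i\theta}v)\leq\pi/m_Y$ for every $\theta$, whence
\begin{equation}
\label{eq.period}
m_Y\leq\pi/\epsilon\leq\Lambda.
\end{equation}

\begin{lemma}
\label{lem.cone}
Every irreducible closed subvariety $Z\subseteq M$ satisfies $\deg Z\geq\Lambda^{-\dim Z}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.systolic}, we may assume $Z\not\subseteq X$ and $\dim Z\geq1$.
Since $\operatorname{div}(z_0^N)$ is ample, $Z\cap X$ has a component $Y$, which has dimension $\dim Z-1$.
The function $u_Y$ vanishes along $Y$, and so $Y$ occurs in the effective cycle $\operatorname{div}(z_0^N)\cdot Z$ with multiplicity at least $N/m_Y$.
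Thus, $\deg Z\geq(\deg Y)/m_Y$, and the result follows from Lemma~\ref{lem.systolic} and \eqref{eq.period}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm.metric}]
Fix a point $y\in X$, and let $e$ be the least multiple of $m_y$ that exceeds $d^2\Lambda$.
By \eqref{eq.period}, $e\leq2d^2\Lambda\leq Cd^5/\epsilon^3$.
It suffices to find a homogeneous invariant of degree $e$ that does not vanish at $y$.

Consider the ample $\mathbb{Q}$-Cartier divisor $H:=\frac{e}{N}\operatorname{div}(z_0^N)$, which is a multiple of $X$.
Near $y$, it is the divisor of $u_y^{e/m_y}$.
Thus, $H$ is an integral Weil divisor, and it is Cartier near $y$.
Take $B$ from Proposition~\ref{prop.fano}.
By Lemma~\ref{lem.cone}, we may apply Proposition~\ref{prop.kollar} with $\gamma=d^2$ to obtain a divisor $D$.
Let $\mu\colon M'\to M$ be a log resolution of $B+D+H$, and put
\[
\mathcal{F}:=\mu_*\OO_{M'}\big(K_{M'}+\lceil\mu^*(H-K_M-B-D)\rceil\big).
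\]
Since $H-K_M-B-D$ is numerically equivalent to the ample divisor $-(K_M+B)$, the Kawamata--Viehweg vanishing theorem gives $H^1(M,\mathcal{F})=0$.
The divisor that defines $\mathcal{F}$ pushes forward to $H-\lfloor B+D\rfloor\leq H$, and so $\mathcal{F}\subseteq\OO_M(H)$.
Near $y$, where $H$ is Cartier, $\mathcal{F}$ is the product of $\OO_M(H)$ and the multiplier ideal of $(M,B+D)$.
It follows that $y$ is an isolated point in the support of $\OO_M(H)/\mathcal{F}$.
Every global section of this quotient lifts to $\OO_M(H)$, and so some global section generates $\OO_M(H)$ at $y$.

This section is a rational function $p$ with poles only along $X$, i.e., a member of $R$, such that $p\,u_y^{e/m_y}$ is a unit at $y$.
Writing $k:=\deg p$ and letting $\tilde p\in R[z_0]$ denote the homogenization of $p$, we have
\[
p\,u_y^{e/m_y}=z_0^{\,e-k}\,\tilde p\,(p_1/p_2)^{e/m_y}.
\]
The restriction of $\tilde p$ to $X$ is the top homogeneous component of $p$, which is nonzero.
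Since a unit at $y$ has neither a zero nor a pole along $X$, we conclude that $k=e$, and then that this component does not vanish at $y$.
\end{proof}

\section{Proofs of Theorems~\ref{thm.gaussian} and~\ref{thm.main}(b)}
\label{sec.gaussian}

In this section, $G\leq\operatorname{O}(d)$ is compact, and we write $w:=w(G)$ and $\beta:=\beta(G)$.
In light of Lemma~\ref{lem.domination}, our goal is to show that Gaussian templates detect the distance $\eta$.

\subsection{One template}

For each $x\in\R^d$, the role of a Weyl chamber is played by the closed convex cone
\[
V_x:=\{z\in\R^d:\langle z,x\rangle=h_x(z)\}.
\]
This Voronoi cell (cf.~\cite{MQ,Qaddura}) lies in the normal space $N_x$ of the orbit $G\cdot x$ at $x$, and it supports an analog of the Weyl integration formula:

\begin{lemma}
\label{lem.weyl}
For each $x$, there is a continuous function $J\colon V_x\to[0,\infty)$ such that $J(z+u)\geq J(z)$ for all $z,u\in V_x$, and such that the standard Gaussian measure of every $G$-invariant Borel set $S$ equals
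\[
\int_{S\cap V_x}J(z)\,e^{-\|z\|^2/2}\,dz,
\]
where $dz$ denotes Lebesgue measure on $N_x$.
\end{lemma}

\begin{proof}
For $p\in G\cdot x$ and $z\in N_p$, the restriction of $-\langle z,\cdot\rangle$ to the orbit has a critical point at $p$.
Its Hessian $Q_p(z)$ is linear in $z$, and it is positive semidefinite when $z\in V_p$.
By the Weingarten equation, the map $(p,z)\mapsto z$ on the normal bundle of the orbit has Jacobian $|\det Q_p(z)|$, which we interpret as $1$ for a finite orbit.
Since $h_x$ is differentiable almost everywhere, almost every $z\in\R^d$ belongs to $V_p$ for exactly one $p\in G\cdot x$.
The area formula then expresses the Gaussian measure of $S$ as
\[
(2\pi)^{-d/2}\int_{G\cdot x}\int_{S\cap V_p}\det Q_p(z)\,e^{-\|z\|^2/2}\,dz\,dp.
\]
By invariance, the inner integral does not depend on $p$.
We may therefore take $J$ to be a multiple of $\det Q_x$, and the claimed inequality is the monotonicity of the determinant on positive semidefinite matrices.
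\end{proof}

\begin{lemma}
\label{lem.one template}
Fix $x,y\in\R^d$, and put $a:=\eta(x,y)/(2w)$.
At least one of the sets $\{h_x-h_y\geq a\}$ and $\{h_y-h_x\geq a\}$ has standard Gaussian measure at least $1/25$.
\end{lemma}

\begin{proof}
Put $F:=h_x-h_y$.
After swapping $x$ and $y$ if necessary, there is a unit vector $u$ with $F(u)=\eta(x,y)$, and since $F$ is $G$-invariant, we may take $u\in V_x$.
We may also assume that $\{F\leq-a\}$ has measure at most $1/4$.
By Markov's inequality, the $G$-invariant set
\[
S:=\Big\{z:F(z)>-a,\ \max_{g\in G}|\langle gz,u\rangle|\leq2w\Big\}
\]
has measure at least $1/2$.
Take any $z\in S\cap V_x$, and put $z':=z+u/w\in V_x$.
Since $h_x$ is additive on $V_x$ and $h_y$ is subadditive, $F(z')\geq F(z)+F(u)/w\geq a$.
Furthermore, $J(z')\geq J(z)$ and $\|z'\|^2\leq\|z\|^2+5$.
By Lemma~\ref{lem.weyl} and the translation invariance of Lebesgue measure on $N_x$, the set $\{F\geq a\}$ has measure at least $e^{-5/2}/2>1/25$.
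\end{proof}

\subsection{Many templates}

To treat all pairs of orbits at once, we bound the complexity of the sets in Lemma~\ref{lem.one template}.
Select finitely many real generators $p_j$ of degree at most $\beta$, and put $P(x,x'):=\sum_j(p_j(x)-p_j(x'))^2$.
Since real invariants separate the orbits of a compact group, $P(x,x')=0$ precisely when $x'\in G\cdot x$.
Thus, $h_x(z)-h_y(z)\geq a$ is equivalent to
\begin{equation}
\label{eq.formula}
\exists x'\in\R^d\ \ \forall y'\in\R^d:\quad
P(x,x')=0\ \text{ and }\ \big(P(y,y')\neq0\ \text{ or }\ \langle z,x'-y'\rangle\geq a\big).
\end{equation}
Suppose we treat $k\geq1$ of the coordinates of $(x,y,z,a)$ as variables and fix the rest.
By effective quantifier elimination (Theorem~1.2 in~\cite{Renegar}), the condition \eqref{eq.formula} is then equivalent to a Boolean combination of at most $(2\beta)^{Ckd^2}$ sign conditions on polynomials of degree at most $(2\beta)^{Cd^2}$.

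\begin{lemma}
\label{lem.many templates}
Let $\Phi$ have $n\geq Cd^4\log(2\beta)$ independent standard Gaussian templates.
With probability at least $1-e^{-cn}$, it holds that
\[
\frac{\sqrt{n}}{2\sqrt{50}\,w}\,\eta(x,y)\leq\|\Phi(x)-\Phi(y)\|\leq8\sqrt{n}\,w\,\rho(x,y)
\qquad\forall x,y\in\R^d.
\]
\end{lemma}

\begin{proof}
A family of sets with $r$ real parameters that is defined by $s$ polynomial sign conditions of degree at most $D$ has VC dimension at most $Cr\log(2sD)$; see~\cite{GJ}.
Taking $k=3d+1$ above, the family of sets $\{z:h_x(z)-h_y(z)\geq a\}$ has VC dimension at most $Cd^4\log(2\beta)$.
By the uniform law of large numbers for VC classes (Section~8.3 in~\cite{Vershynin}) and the bounded differences inequality, with probability at least $1-e^{-cn}$, every member of measure at least $1/25$ contains at least $n/50$ templates.
The lower bound now follows from Lemma~\ref{lem.one template}.

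For the upper bound, consider the seminorm $q(u):=(\sum_i\max_{g\in G}\langle gt_i,u\rangle^2)^{1/2}$, which satisfies $\|\Phi(x)-\Phi(y)\|\leq q(x-gy)$ for every $g\in G$.
For a fixed unit vector $u$, the value $q(u)$ is a $1$-Lipschitz function of the templates with mean at most $\sqrt{n}\,w$.
By Gaussian concentration, it exceeds $4\sqrt{n}\,w$ with probability at most $e^{-9n/2}$.
A union bound over a $\frac12$-net of the sphere of size $5^d\leq5^n$ then gives $q(u)\leq8\sqrt{n}\,w\|u\|$ for all $u$, except with probability $e^{-2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(b)]
Fix $x,y\in\R^d$, and put $F:=h_x-h_y$.
Almost everywhere, $\nabla F$ is the difference of a point of $G\cdot x$ and a point of $G\cdot y$, and so $\|\nabla F\|\geq\rho(x,y)$.
Taking $k=1$ above, each superlevel set of the restriction of $F$ to an axis-parallel line has at most $(2\beta)^{Cd^2}$ boundary points.
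Since $|F|\leq\sqrt{d}\,\eta(x,y)$ on $[0,1]^d$, the coarea formula on these lines gives
\[
\rho(x,y)\leq\sum_{j=1}^d\int_{[0,1]^d}|\partial_jF|\leq2d^{3/2}(2\beta)^{Cd^2}\eta(x,y).
\]
The result follows from Lemma~\ref{lem.many templates} and the bound $w^2\leq d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.gaussian}]
Theorem~\ref{thm.main}(a) gives $\log(2\beta)\leq C\log(2d\,\kappa(G))$, and so Lemma~\ref{lem.many templates} applies.
On the event described there, Lemma~\ref{lem.domination} gives
\[
\frac{\|\Psi(x)-\Psi(y)\|}{\Lip(\Psi)}
\leq\sqrt2\,\eta(x,y)
\leq\frac{20\,w}{\sqrt{n}}\,\|\Phi(x)-\Phi(y)\|
\leq160\,w^2\cdot\frac{\|\Phi(x)-\Phi(y)\|}{\Lip(\Phi)}.
\]
This implies $\kappa(\Phi)\leq160\,w^2\kappa(\Psi)$, and it remains to take the infimum over max filter banks~$\Psi$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem.volume}}
\label{app.volume}

Take $N$ such that $\OO(N)$ is very ample.
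We give $\OO(N)$ the continuous Hermitian metric in which a homogeneous invariant $p$ of degree $N$ has length $|p(v)|$ at the image of $v\in\Sigma$.
We use the following description of the K\"ahler reduction of projective space:

\begin{proposition}[see~\cite{GS} and Section~2 in~\cite{Sjamaar}]
\label{prop.kahler}
The orbit types partition $X$ into finitely many smooth locally closed subvarieties.
Each of these strata carries a reduced K\"ahler form $\omega$, for which every smooth path in the stratum lifts to a path of the same length in $\Sigma$.
On each stratum, the above metric on $\OO(N)$ is smooth with Chern form $N\omega/\pi$.
\end{proposition}

Let $\mathcal{H}^{2k}$ denote Hausdorff measure for the quotient distance on $X$, normalized so that a set of diameter $t$ contributes $\frac{\pi^k}{k!}(t/2)^{2k}$.
It suffices to show that $\mathcal{H}^{2k}(Y)\leq\frac{\pi^k}{k!}\deg Y$.

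Partition $Y$ into finitely many smooth locally closed subvarieties, each contained in a stratum, such that one piece $Y^\circ$ is dense and open in $Y$ and the others have smaller dimension.
By Proposition~\ref{prop.kahler}, the quotient distance on each piece is at most the Riemannian distance.
Thus, the smaller pieces are null for $\mathcal{H}^{2k}$, and
\[
\mathcal{H}^{2k}(Y)\leq\frac{1}{k!}\int_{Y^\circ}\omega^k.
\]
Now pull $\OO(N)$ back to a resolution of $Y$ that is an isomorphism over $Y^\circ$.
The local weights of the metric are continuous, and they are plurisubharmonic off a proper analytic subset, so they are plurisubharmonic everywhere.
By Bedford--Taylor theory~\cite{BedfordTaylor}, the $k$th power of the Chern current is a positive measure of total mass $N^k\deg Y$.
Its restriction to $Y^\circ$ is $(N\omega/\pi)^k$, and so $\int_{Y^\circ}\omega^k\leq\pi^k\deg Y$, as desired.

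\end{document}
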